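# Strong convergence of a viscosity iteration with vanishing resolvent parameters for common zeros of accretive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\sum_i a_iJ^{A_i}_{r_n}x_n$ for finitely many accretive mappings that satisfy a range condition and have a common zero. Here $f$ is a contraction, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. In strictly convex reflexive spaces with a weakly continuous duality mapping, $\inf r_n>0$ suffices for strong convergence, and for two or more mappings no null sequence $\{r_n\}$ works throughout this class. If the space is also uniformly convex, $r_n$ may vanish at a rate given by the modulus of convexity. Our main result is that this modulus does not give the true threshold in $L^p$, $2<p<\infty$: for $r_n\le1$, the condition $\alpha_n=o(r_n^{p-\varepsilon_p})$ suffices with some $\varepsilon_p>0$. In $L^p$ spaces of dimension at least two, the critical exponent is $2$ for $1<p\le2$ and lies strictly between $2$ and $p$ for $p>2$, although exponent $2$ suffices for linear m-accretive operators. Its exact value for $p>2$ is left open.

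*Keywords:* Viscosity approximation, accretive mapping, common zero, vanishing resolvent parameters, modulus of convexity.

*2020 MSC:* 47H06, 47H09, 47J25, 46B20.

## 1. Introduction

Throughout, $E$ is a real Banach space with normalized duality mapping $J$, and $K\subset E$ is nonempty, closed and convex. An operator $A\subset E\times E$ is accretive if, for all $(y_1,v_1),(y_2,v_2)\in A$, some $j\in J(y_2-y_1)$ satisfies $\langle v_2-v_1,j\rangle\ge0$. We write $\mathcal A(K)$ for the accretive operators with
$$\overline{D(A)}\subset K\subset\bigcap_{r>0}R(I+rA).$$
For these operators the resolvent $J_r=J_r^A=(I+rA)^{-1}$ is a nonexpansive self-mapping of $K$ whose fixed point set is $N(A)=A^{-1}(0)$.

Kim and Xu [6] and Xu [15] approximated a zero of one operator by
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}x_n.$$
Zegeye and Shahzad [16] treated finite families by averaging resolvents. Using Moudafi's viscosity method [9], Wang, Li and Pan [13] considered
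$$\begin{cases}y_n=a_1J^{A_1}_{r_n}x_n+\cdots+a_lJ^{A_l}_{r_n}x_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\quad n\ge0,\end{cases}\tag{1.1}$$
where $a_i>0$, $\sum a_i=1$, $\alpha_n\in(0,1)$, $r_n>0$, and $f:K\to K$ is a contraction. Their Theorem 3.1 gives strong convergence to a common zero in strictly convex reflexive spaces with a weakly continuous duality mapping, provided that
$$\alpha_n\to0,\qquad \sum\alpha_n=\infty,\tag{1.2}$$
that $\inf r_n>0$, and that both parameter sequences have bounded variation.

Aoyama and Toyoda [1, 2] dispensed with variation conditions in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Their resolvent theorem [2, Theorem 4.5] still assumes $\inf r_n>0$.

Vanishing parameters are classical for the unanchored proximal iteration. Brézis and Lions [3] used the condition $\sum r_n^2=\infty$ in Hilbert space, and Reich [10] obtained Banach space versions through the modulus of convexity. For the anchored iteration with one operator in Hilbert space, see [5]. The scale $\alpha_n=o(r_n^2)$ and its sharpness appear, for related viscosity equilibrium schemes, in the recent preprint [17]. We claim no novelty for the quadratic law in Hilbert space.

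We ask how small $r_n$ may be in (1.1) in a Banach space. Put $\hat r=\min\{r,1\}$. Call $\kappa>0$ *sufficient* for $E$ if (1.2) and $\alpha_n=o(\hat r_n^{\kappa})$ force strong convergence to a common zero, for all choices of $K,f,x_0$, of the weights, and of finitely many $A_i\in\mathcal A(K)$ with a common zero. The *critical exponent* $\kappa(E)$ is the infimum of the sufficient exponents.

Theorem 3.1 below contains the theorem of [13], removes both variation conditions, and admits $r_n\to0$ under uniform convexity. Theorem 3.2 gives counterexamples. In dimension at least two, they yield the following.

| Space | Power type of the modulus of convexity | Critical exponent |
|---|---|---|
| $L^p$, $1<p\le2$ | $2$ | $\kappa=2$ |
| $L^p$, $2<p<\infty$ | $p$ | $2<\kappa<p$ |
| $L^4$ | $4$ | $3\le\kappa<4$ |
| Day–James plane $\ell^q$–$\ell^2$, $2<q<\infty$ | $q$ | $\kappa=q$ |

Here $L^p$ is the real Lebesgue space of any measure, so $\ell^p$ is included. To our knowledge, both strict inequalities in the second row are new. The last row shows that $\kappa(L^p)<p$ cannot follow from the power type of the modulus alone. We obtain it from a resolvent inequality, Lemma 2.5, proved by induction on scales.

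## 2. Preliminaries

We consider two classes of spaces.

- **(H1)** $E$ is strictly convex and reflexive, and for some gauge $\varphi$ the duality mapping $J_\varphi$ is single-valued and weak-to-weak* sequentially continuous.
- **(H2)** $E$ is uniformly convex and has a uniformly Gâteaux differentiable norm. In this case we take $\varphi(t)=t$.

For $1<p<\infty$, the space $\ell^p$ satisfies (H1), and every $L^p$ satisfies (H2). The function $\Phi(x)=\int_0^{\|x\|}\varphi(t)\,dt$ is strictly convex with gradient $J_\varphi$, so
$$\Phi(x+y)\le\Phi(x)+\langle y,J_\varphi(x+y)\rangle.\tag{2.1}$$
The modulus of convexity is
$$\delta_E(t)=\inf\{1-\|x+y\|/2:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge t\}.$$
Recall that $\delta_{L^p}(t)\ge c_pt^{\max\{2,p\}}$.

If $A$ is accretive and $(y_1,v_1),(y_2,v_2)\in A$, then
$$t\mapsto\|y_2-y_1+t(v_2-v_1)\|\quad\text{is nondecreasing on }[0,\infty),\tag{2.2}$$
because this function is convex and attains its minimum over $[0,\infty)$ at $0$.

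**Lemma 2.1** ([7]). *Under (H1), if $x_n\rightharpoonup x$, then $\Phi(x_n-y)-\Phi(x_n-x)\to\Phi(x-y)$ for every $y\in E$.*

**Lemma 2.2** ([14]). *Let $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+t_n\sigma_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup\sigma_n\le0$. Then $s_n\to0$.*

**Lemma 2.3.** *Assume (H1) or (H2). Let $f:K\to K$ be a contraction, let $A_1,\dots,A_l\in\mathcal A(K)$ with $F=\bigcap_iN(A_i)\ne\emptyset$, and put $T=\sum a_iJ_1^{A_i}$. There is a unique $x^*\in F$ with*
$$\langle f(x^*)-x^*,J_\varphi(z-x^*)\rangle\le0\qquad(z\in F).\tag{2.3}$$
*Moreover, $\limsup\langle f(x^*)-x^*,J_\varphi(z_n-x^*)\rangle\le0$ whenever $\{z_n\}\subset K$ is bounded and $z_n-Tz_n\to0$.*

This collects known facts. The fixed point set of $T$ is $F$ by [13, Lemma 2.6]. There is a sunny nonexpansive retraction $Q:K\to F$, by [15] under (H1) and by [11, 12] under (H2), and $x^*$ is the fixed point of $Q\circ f$. Under (H1), the last assertion follows from demiclosedness of $I-T$ and weak continuity of $J_\varphi$. Under (H2) it is [2, Lemmas 2.2 and 2.3].

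In the next three lemmas, $A\in\mathcal A(K)$, $z\in N(A)$, $x\in K\setminus\{z\}$, and
$$\Lambda_r=1-\frac{\|J_rx-z\|}{\|x-z\|},\qquad e=\frac{\|x-J_1x\|}{\|x-z\|}\in[0,2].$$
The first is the usual consequence of firm nonexpansiveness; compare [4, 10].

**Lemma 2.4.** *For every $r>0$,*
$$\|J_rx-z\|\le\|\tfrac12(x+J_rx)-z\|\le\|x-z\|,\tag{2.4}$$
$$\Lambda_r\ge\delta_E\Big(\frac{\|x-J_rx\|}{\|x-z\|}\Big)\ge\delta_E(\hat re/3).\tag{2.5}$$

*Proof.* Put $y=J_rx$ and $v=(x-y)/r\in Ay$. Applying (2.2) to $(z,0)$ and $(y,v)$ gives (2.4), and hence the first inequality in (2.5). Applying it to $(J_1y,y-J_1y)$ and $(y,v)$ gives $\|y-J_1y\|\le\|v\|$. Thus
$$\|x-J_1x\|\le(2+1/r)\|x-y\|\le3\|x-y\|/\hat r.\qquad\square$$

In $L^p$ with $p>2$, this lower bound is of order $r^p$. The next lemma improves the power.

**Lemma 2.5.** *Let $E=L^p$, $2<p<\infty$. There are $\varepsilon_p\in(0,p-2)$ and $c>0$, depending only on $p$, such that*
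$$\Lambda_r\ge c\,r^{p-\varepsilon_p}e^{p+1}\qquad(0<r\le1).$$

*Proof.* By translation and scaling, assume $z=0$ and $\|x\|=1$. The letters $c,C$ denote positive constants depending only on $p$. Put $j(y)=|y|^{p-2}y$ and
$$\Psi(d)=\|x-d\|^p-1+p\langle d,j(x)\rangle,\qquad [d]=\Big(\int|x|^{p-2}d^2\Big)^{1/2}.$$

**Step 1. Basic inequalities.** The function $\psi(t)=|1-t|^p-1+pt$ is $C^2$ and positive for $t\neq0$. It satisfies $\psi(0)=\psi'(0)=0$, $\psi''(0)>0$, $|\psi'(t)|\le C(|t|+|t|^{p-1})$, and $\psi(t)/|t|^p\to1$ as $|t|\to\infty$. By homogeneity and integration, for every $\varepsilon>0$,
$$c([d]^2+\|d\|^p)\le\Psi(d)\le C([d]^2+\|d\|^p),\tag{2.6}$$
$$\big|\Psi(d)-\|d\|^p\big|\le\varepsilon\|d\|^p+C_{p,\varepsilon}[d]^2,\tag{2.7}$$
$$\|y+w\|^p\ge\|y\|^p+p\langle w,j(y)\rangle+c\int(|y|^{p-2}w^2+|w|^p).\tag{2.8}$$
Convexity, the bound on $\psi'$ and Hölder's inequality also give
$$\Psi(d')\ge\Psi(d)-C\big([d][d'-d]+\|d\|^{p-1}\|d'-d\|\big).\tag{2.9}$$

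The segment $[0,x]$ lies in $K$. For $0\le s\le1$ and $\lambda>0$, define
$$v(s,\lambda)=\frac{sx-J_\lambda(sx)}{\lambda}\in AJ_\lambda(sx),\qquad g(s,\lambda)=p\langle v(s,\lambda),j(x)\rangle.$$
Take two pairs $(s_k,\lambda_k)$ with $h=s_2-s_1>0$, and write $v_k,g_k$ for the corresponding values. By (2.2), the norm of
$$x-\frac{(\lambda_2-t)v_2-(\lambda_1-t)v_1}{h}$$
is nondecreasing in $t\ge0$. If $\lambda_1=\lambda_2=\lambda$, comparison of $t=0$ and $t=\lambda$ gives
$$\Psi\big(\lambda(v_2-v_1)/h\big)\le\lambda(g_2-g_1)/h.\tag{2.10}$$
So $g$ is nondecreasing in $s$. Since $v(0,\lambda)=0$, it is nonnegative.

If $\mu=(\lambda_2-\lambda_1)/h\ne0$, the vectors at $t=\lambda_1$ and $t=\lambda_2$ are $x-\mu v_2$ and $x-\mu v_1$, respectively. For either sign of $\mu$, comparing their norms gives
$$g_2-g_1\ge\frac{\Psi(\mu v_2)-\Psi(\mu v_1)}{\mu}.\tag{2.11}$$

Finally, let $\lambda'>\lambda$, $v=v(s,\lambda)$ and $v'=v(s,\lambda')$. By (2.2), the function $\|(\lambda'-\lambda)v'+(t-\lambda)(v-v')\|^p$ is nondecreasing in $t\ge0$. Differentiating at $t=\lambda$ gives $\langle v-v',j(v')\rangle\ge0$. Hence (2.8) yields
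$$\|v(s,\lambda)\|^p\ge\|v(s,\lambda')\|^p+c\|v(s,\lambda)-v(s,\lambda')\|^p.\tag{2.12}$$

**Step 2. Estimates at one scale.** Define
$$G(\lambda)=\sup_{0\le s<1}(1-s)^p\lambda^{1-p}g(s,\lambda),\qquad U(\lambda)=\sup_{0\le s<1}(1-s)\|v(s,\lambda)\|^p.$$
Both are finite because $\|v(s,\lambda)\|\le2/\lambda$. We show that
$$U(\lambda)\le CG(\lambda),\qquad [v(s,\lambda)]^2\le CG(\lambda)\lambda^{p-2}(1-s)^{1-p}.\tag{2.13}$$
Fix $s<1$. Let $s_k=\max\{0,1-2^k(1-s)\}$ and $w_k=v(s_k,\lambda)-v(s_{k+1},\lambda)$ for $k\ge0$. When $s_k>0$, we have $s_k-s_{k+1}\le1-s_k=2^k(1-s)$. Thus (2.6) and (2.10) give
$$\|w_k\|^p\le\frac{CG(\lambda)}{2^k(1-s)},\qquad [w_k]^2\le\frac{CG(\lambda)\lambda^{p-2}}{(2^k(1-s))^{p-1}}.$$
Since $v(s,\lambda)=\sum_kw_k$, the triangle inequality proves (2.13).

**Step 3. Control of $G$ at a larger scale.** Let $M\ge2$, $s<1$ and $h=(1-s)/2$. Apply (2.11) to $(s,M\lambda)$ and $(s+h,\lambda)$. Here $\mu=-(M-1)\lambda/h$ and $1-(s+h)=h$. By (2.6) and (2.13),
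$$\begin{aligned}g(s,M\lambda)&\le g(s+h,\lambda)+|\mu|^{-1}\Psi\big(\mu v(s+h,\lambda)\big)\\&\le C\lambda^{p-1}h^{-p}\big(MG(\lambda)+M^{p-1}U(\lambda)\big).\end{aligned}$$
So there is a constant $C_1=C_1(p)$, independent of $M$, with
$$G(M\lambda)\le C_1\big(U(\lambda)+M^{2-p}G(\lambda)\big).$$
Put $B(\lambda)=\max\{U(\lambda),G(\lambda)/(4C_1)\}$. As soon as $M^{p-2}\ge4C_1$, we have
$$G(M\lambda)\le2C_1B(\lambda).\tag{2.14}$$

**Step 4. Contraction.** We find $\theta\in(0,\frac12)$ and $M$, depending only on $p$, such that
$$B(M\lambda)\le(1-\theta)B(\lambda)\qquad(\lambda>0).\tag{2.15}$$
By (2.14), it is enough to bound $U(M\lambda)$. Since $p>2$, we can fix $\tau\in(0,\frac12)$ with
$$\rho:=\frac1{1+\tau}+2^pC_1\tau^{p-1}<1.$$
Fix $s\in(0,1)$ and put
$$b=\frac{B(\lambda)}{1-s},\qquad h=\min\{s,\tau(1-s)\},\qquad \mu=\frac{(M-1)\lambda}{h}\ge\frac{M\lambda}{2\tau(1-s)},$$
$$v_0=v(s,\lambda),\qquad v_1=v(s-h,\lambda),\qquad v_2=v(s,M\lambda).$$
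Then $\|v_0\|^p\le b$. Also $\|v_1\|^p\le b/(1+\tau)$, because either $h=\tau(1-s)$ or $v_1=0$. By (2.13),
$$\mu^{2-p}[v_k]^2\le CM^{2-p}b\qquad(k=0,1).\tag{2.16}$$

Below, $o(1)$ denotes a quantity that depends only on $p$ and $M$ and tends to zero as $M\to\infty$. From (2.7) and (2.16),
$$\big|\mu^{-p}\Psi(\mu v_k)-\|v_k\|^p\big|\le o(1)\,b\qquad(k=0,1).\tag{2.17}$$
Apply (2.11) to $(s-h,\lambda)$ and $(s,M\lambda)$. With (2.14) and (2.17), this gives
$$\mu^{-p}\Psi(\mu v_2)\le\mu^{-p}\Psi(\mu v_1)+\mu^{1-p}g(s,M\lambda)\le(\rho+o(1))\,b.\tag{2.18}$$
In particular, (2.6) gives $\mu^{2-p}[v_2]^2\le Cb$ for large $M$.

Suppose that $\|v_2\|^p>(1-\theta)b$. Then (2.12) implies $b>0$, $\|v_0\|^p>(1-\theta)b$ and $\|v_2-v_0\|^p\le C\theta b$. By (2.9), (2.16) and (2.17),
$$\begin{aligned}\mu^{-p}\Psi(\mu v_2)&\ge\mu^{-p}\Psi(\mu v_0)-C\mu^{2-p}[v_0]\big([v_0]+[v_2]\big)-C\|v_0\|^{p-1}\|v_2-v_0\|\\&\ge\big(1-\theta-C\theta^{1/p}-o(1)\big)\,b.\end{aligned}$$
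Choose $\theta$ with $1-\theta-C\theta^{1/p}>\rho$, and then choose $M$ large. The last estimate then contradicts (2.18). Hence $(1-s)\|v_2\|^p\le(1-\theta)B(\lambda)$ for all $s$, which proves (2.15).

**Step 5. Iteration.** Choose $\varepsilon_p\in(0,p-2)$ with $1-\theta\le M^{-\varepsilon_p}$, and take $k\ge0$ with $M^kr\le1<M^{k+1}r$. By (2.12), (2.15), (2.13) and the monotonicity of $g$,
$$U(1)\le U(M^kr)\le M^{-k\varepsilon_p}B(r)\le Cr^{\varepsilon_p+1-p}g(1,r).$$
We may assume $e>0$. The mapping $I-J_1$ is $2$-Lipschitz, so $\|v(1-e/4,1)\|\ge e/2$. Therefore $U(1)\ge ce^{p+1}$, and
$$rg(1,r)\ge cr^{p-\varepsilon_p}e^{p+1}.$$

It remains to bound $rg(1,r)$ by $C\Lambda_r$. Put $y=J_rx$ and $w=x-y$. Accretivity gives $\langle w,j(y)\rangle\ge0$. Since $|x|^{p-2}\le C(|y|^{p-2}+|w|^{p-2})$, inequalities (2.6) and (2.8) give $\Psi(w)\le C(1-\|y\|^p)$. Consequently,
$$rg(1,r)=\Psi(w)+1-\|y\|^p\le C(1-\|y\|^p)\le Cp\Lambda_r.\qquad\square$$

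For linear operators, duality gives more. We call an operator linear if its graph is a linear subspace.

**Lemma 2.6.** *Let $K=E=L^p$, $2<p<\infty$, and let $A$ be linear and m-accretive. Then $\Lambda_r\ge cr^2e^{2p}$ for $0<r\le1$, where $c=c(p)>0$.*

*Proof.* We may assume $z=0$, $\|x\|=1$ and $J_rx\ne0$. Let $y^*$ be the norming functional of $J_rx$. Accretivity gives
$$\langle x,y^*\rangle\ge\langle x,J_r^*y^*\rangle=1-\Lambda_r.$$
The modulus of convexity of $E^*$ has power type $2$, so $\|y^*-J_r^*y^*\|\le C\sqrt{\Lambda_r}$. The resolvent identity gives
$$r(x-J_1x)=(I-J_r)\big(rx+(1-r)J_1x\big).$$
Hence $\langle x-J_1x,y^*\rangle\le C\sqrt{\Lambda_r}/r$, and
$$ce^p\le1-\|x+J_1x\|/2\le\Lambda_r+C\sqrt{\Lambda_r}/r\le(C+1)\sqrt{\Lambda_r}/r.\qquad\square$$

Our counterexamples are planar. Call a smooth, strictly convex norm on $\mathbb R^2$ *adapted* if $J(1,0)$ and $J(0,1)$ are positive multiples of $(1,0)$ and $(0,1)$. Then $J(1,s)$ is a positive multiple of $(1,\chi(s))$, where $\chi$ is increasing and $\chi(0)=0$. A matrix $(m_{ik})$ with $m_{22}\ge0$ is accretive if
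$$m_{11}+m_{12}s+(m_{21}+m_{22}s)\chi(s)\ge0\qquad(s\in\mathbb R).\tag{2.19}$$
Integration along segments shows that a $C^1$ mapping on an open convex set is accretive when all its Jacobian matrices are.

**Lemma 2.7.** *Give $\mathbb R^2$ an adapted norm, and let $K=\mathbb R^2$ or $K=[0,\infty)^2$. Let $A_1\in\mathcal A(K)$ satisfy $N(A_1)\cap(\mathbb R\times\{0\})=\{0\}$. For $l\ge2$, define $A_2=\dots=A_l$ on $K\cap(\mathbb R\times\{0\})$ to have the constant value $\{0\}\times\mathbb R$. Run (1.1) with $f\equiv x_0=(1,0)$ and $\sum\alpha_n=\infty$, and write*
$$x_n=(X_n,Y_n),\qquad J^{A_1}_{r_n}x_n=(\xi_n,\eta_n).$$
*Then all $A_i$ belong to $\mathcal A(K)$, $F=\{0\}$, $|\xi_n|\le1$ and $|Y_{n+1}|\le a_1|\eta_n|$. Moreover, $x_n\not\to0$ in each of the following cases:*

(i) *$\sum|X_n-\xi_n|<\infty$;*

(ii) *for some $b\in(0,1]$ and $\beta,C>0$,*
$$|\eta_n|\le|Y_n|+(r_n|\xi_n|)^b,\qquad |X_n-\xi_n|\le Cr_n|\eta_n|^\beta,\qquad r_n^{1+b\beta}=O(\alpha_n).$$

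*Proof.* The operator $A_2$ is accretive because $\chi(0)=0$, and its resolvents are $(X,Y)\mapsto(X,0)$. All iterates and their resolvent images have norm at most $\|(1,0)\|$, and $\|(\xi,\eta)\|\ge|\xi|\,\|(1,0)\|$. The first assertions follow.

Suppose $x_n\to0$. Then $\xi_n\to0$. Put $S_N=\sum_{n\le N}\alpha_n$. We claim that
$$\sum_{n\le N}|X_n-\xi_n|=o(S_N).$$
This is clear in case (i). In case (ii), put $\kappa=1+b\beta$ and $\nu=\kappa/b$, so that $1/\kappa+\beta/\nu=1$. With $\eta_{-1}=0$, we have $|\eta_n|\le a_1|\eta_{n-1}|+(r_n|\xi_n|)^b$. Minkowski's inequality gives
$$\sum_{n\le N}|\eta_n|^\nu\le(1-a_1)^{-\nu}\sum_{n\le N}(r_n|\xi_n|)^\kappa=o(S_N).$$
Since $\sum_{n\le N}r_n^\kappa=O(S_N)$, Hölder's inequality proves the claim.

Now sum the identity
$$X_{n+1}-X_n=\alpha_n(1-X_n)-(1-\alpha_n)a_1(X_n-\xi_n).$$
We get $X_{N+1}-X_0=(1+o(1))S_N\to\infty$, a contradiction. $\square$

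## 3. Main results

**Theorem 3.1.** *Let $E$ satisfy (H1) or (H2), let $K\subset E$ be nonempty, closed and convex, and let $f:K\to K$ be a contraction with constant $\alpha<1$. Let $A_1,\dots,A_l\in\mathcal A(K)$ have a common zero. For $x_0\in K$, define $\{x_n\}$ by (1.1). Assume (1.2) and one of the following:*

(a) *$\inf r_n>0$;*

(b) *$E$ is uniformly convex and $\alpha_n=o(\delta_E(c\hat r_n))$ for every $c\in(0,1]$;*

(c) *$E=L^p$, $2<p<\infty$, and $\alpha_n=o(\hat r_n^{\,p-\varepsilon_p})$, with $\varepsilon_p>0$ as in Lemma 2.5;*

(d) *$K=E=L^p$, $2<p<\infty$, every $A_i$ is linear and m-accretive, and $\alpha_n=o(\hat r_n^2)$.*

*Then $\{x_n\}$ converges strongly to the common zero $x^*$ determined by (2.3).*

*Proof.*

**Step 1. Boundedness and a division of the indices.** Nonexpansiveness and induction give
$$\|x_n-x^*\|\le\max\Big\{\|x_0-x^*\|,\frac{\|f(x^*)-x^*\|}{1-\alpha}\Big\}.$$
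Choose $R>0$ bounding both $\|x_n-x^*\|$ and $\|f(x_n)-x^*\|$. In the spirit of Maingé's argument [8], put
$$d_{n,i}=\|x_n-x^*\|-\|J^{A_i}_{r_n}x_n-x^*\|\ge0,\qquad \mathcal N=\Big\{n:\sum_ia_id_{n,i}\le2R\alpha_n\Big\}.$$
For $n\notin\mathcal N$,
$$\|x_{n+1}-x^*\|\le R\alpha_n+\|x_n-x^*\|-2R\alpha_n\le(1-\alpha_n)\|x_n-x^*\|.\tag{3.1}$$
Set $\sigma_n=\langle f(x^*)-x^*,J_\varphi(x_{n+1}-x^*)\rangle$ for $n\in\mathcal N$, and $\sigma_n=0$ otherwise. The next two steps prove
$$\limsup\sigma_n\le0.\tag{3.2}$$
We may assume that $\mathcal N$ is infinite. In these two steps limits are taken along $\mathcal N$, where $d_{n,i}=O(\alpha_n)$.

**Step 2. Proof of (3.2) in cases (b), (c) and (d).** Suppose that $\|x_n-J_1^{A_i}x_n\|\ge\varepsilon>0$ for some $i$ and infinitely many $n\in\mathcal N$. For these indices, $\varepsilon/2\le\|x_n-x^*\|\le R$. Lemmas 2.4, 2.5 and 2.6 give, respectively,
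$$d_{n,i}\ge c\,\delta_E(c\hat r_n),\qquad d_{n,i}\ge c\,\hat r_n^{\,p-\varepsilon_p},\qquad d_{n,i}\ge c\,\hat r_n^2,$$
with $c\in(0,1]$ independent of $n$. When $r_n>1$, Lemma 2.4 supplies all three bounds. In each case this contradicts $d_{n,i}=O(\alpha_n)$. Hence $x_n-Tx_n\to0$, with $T$ as in Lemma 2.3.

Since $d_{n,i}\to0$, the first inequality in (2.5) also gives $x_n-J^{A_i}_{r_n}x_n\to0$. Thus $x_{n+1}-x_n\to0$, and so $x_{n+1}-Tx_{n+1}\to0$. Lemma 2.3 yields (3.2).

**Step 3. Proof of (3.2) in case (a).** Under (H2) this case is contained in (b), so assume (H1). Take a subsequence of $\mathcal N$ that realizes the upper limit of $\sigma_n$ over $\mathcal N$, and along which $x_n\rightharpoonup x\in K$ and each $J^{A_i}_{r_n}x_n$ converges weakly. Fix $i$ and write $w_n=J^{A_i}_{r_n}x_n\rightharpoonup w$.

Let $D(u,v)=\Phi(u)+\Phi(v)-2\Phi(\frac{u+v}2)\ge0$. By (2.4) and $d_{n,i}\to0$, we have $D(x_n-x^*,w_n-x^*)\to0$. Lemma 2.1 gives
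$$D(x_n-x^*,w_n-x^*)=D(x_n-x,w_n-w)+D(x-x^*,w-x^*)+o(1).$$
Hence $D(x-x^*,w-x^*)=0$, and strict convexity gives $w=x$.

Using Lemma 2.1 again, we obtain for every $y\in E$
$$\Phi(x_n-y)-\Phi(w_n-y)=\Phi(x_n-x^*)-\Phi(w_n-x^*)+o(1)\to0.$$
Take $y=J_1^{A_i}x$, so that $x-y\in A_iy$. Convexity and accretivity give
$$\Phi(x_n-y)-\Phi(w_n-y)\ge\langle x_n-w_n,J_\varphi(w_n-y)\rangle\ge r_n\langle x-y,J_\varphi(w_n-y)\rangle.$$
The last pairing tends to $\|x-y\|\varphi(\|x-y\|)$. Since $\inf r_n>0$, it follows that $x=y$, that is, $x\in N(A_i)$.

This holds for each $i$. Therefore $x\in F$ and $x_{n+1}\rightharpoonup x$. Weak continuity of $J_\varphi$ and (2.3) prove (3.2).

**Step 4. Strong convergence.** The vector $x_{n+1}-x^*-\alpha_n(f(x^*)-x^*)$ has norm at most $(1-(1-\alpha)\alpha_n)\|x_n-x^*\|$. For $n\in\mathcal N$, inequality (2.1) and the convexity of $\Phi$ therefore give
$$\Phi(x_{n+1}-x^*)\le(1-(1-\alpha)\alpha_n)\Phi(x_n-x^*)+\alpha_n\sigma_n.$$
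For $n\notin\mathcal N$, the same inequality follows from (3.1). By (3.2) and Lemma 2.2, $x_n\to x^*$. $\square$

We turn to the limits of Theorem 3.1. For $2<q<\infty$, let $E_q$ be the Day–James plane. The norm of $(\xi,\eta)$ in $E_q$ is its $\ell^q$ norm if $\xi\eta\ge0$, and its Euclidean norm if $\xi\eta\le0$.

**Theorem 3.2.** *Fix $l\ge2$ and the weights $a_i$. In each of the cases (i)–(iii) there are a closed convex set $K$, operators $A_i\in\mathcal A(K)$ with $F=\{0\}$, a constant mapping $f$ and a point $x_0$ such that $x_n\not\to0$ whenever $\sum\alpha_n=\infty$ and $r_n^\kappa=O(\alpha_n)$.*

(i) *$E=L^p$, $1<p<\infty$, $\dim E\ge2$, and $\kappa=2$. If $\dim E=2$, the operators can be taken linear and m-accretive.*

(ii) *$E=L^p$, $2<p<\infty$, $\dim E\ge2$, and $\kappa>2$ is a suitable number depending on $p$. If $p=4$, every $\kappa\in(2,3)$ can be used.*

(iii) *$E=E_q$ and $2<\kappa<q$.*

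*Furthermore:*

(iv) *For every positive null sequence $\{r_n\}$, there is a smooth strictly convex plane carrying such data for which $x_n\not\to0$ whenever $\sum\alpha_n=\infty$.*

*Proof.* We construct $A_1$ and apply Lemma 2.7. Every $L^p$ of dimension at least two contains $\ell^p_2$ isometrically, so it is enough to work in planes.

**Step 1. A family of operators.** Let $g_1,g_2$ be odd, increasing, continuous functions that are $C^1$ away from $0$. On $K=\mathbb R^2$ put
$$A_1(\xi,\eta)=\big(g_1(\eta),\,g_2(\eta)-\xi\big).$$
Condition (2.19) becomes
$$g_1'(\eta)s+(g_2'(\eta)s-1)\chi(s)\ge0\qquad(s\in\mathbb R,\ \eta\ne0).\tag{3.3}$$
It implies accretivity on the whole plane, by continuity and by splitting segments at the horizontal axis.

The equation $(I+rA_1)(\xi,\eta)=(X,Y)$ reduces to
$$\xi=X-rg_1(\eta),\qquad \eta+rg_2(\eta)+r^2g_1(\eta)=Y+rX,$$
and is always solvable. Its solution satisfies
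$$|\eta|\le|Y|+r|\xi|,\qquad |X-\xi|=r|g_1(\eta)|.\tag{3.4}$$
The only zero of $A_1$ on the horizontal axis is the origin.

**Step 2. Proof of (i).** The norm $(|\xi+\eta|^p+|\xi-\eta|^p)^{1/p}$ is adapted and defines a copy of $\ell^p_2$. With $j(t)=|t|^{p-1}\operatorname{sgn}t$,
$$\chi(s)=\frac{j(1+s)-j(1-s)}{j(1+s)+j(1-s)}=(p-1)s+O(s^3)\qquad(s\to0).$$
Since $\chi$ is increasing, the function $(p-1)/\chi(s)-1/s$ is bounded on $\mathbb R\setminus\{0\}$. Thus (3.3) holds for $g_1(\eta)=(p-1)\eta$ and $g_2(\eta)=L\eta$ with $L$ large. By (3.4), Lemma 2.7(ii) applies with $b=\beta=1$.

**Step 3. Proof of (iii) and (iv).** Let $\vartheta$ be continuous and strictly increasing on $[0,1]$, with $\vartheta(0)=0$. Put $\Theta(t)=\int_0^ts\vartheta(s)\,ds$. In $[-1,1]^2$, define a unit circle by
$$\Theta(|\xi|)+\Theta(|\eta|)=\Theta(1)\quad(\xi\eta\ge0),\qquad \xi^2+\eta^2=1\quad(\xi\eta\le0).$$
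These four strictly convex $C^1$ arcs have matching tangents on the axes, so they define an adapted norm.

For $s\le0$ we have $\chi(s)=s$. For $0\le s\le1$, the unit vector $(\xi,s\xi)$ with $\xi>0$ has $\frac12\le\xi\le1$. Hence
$$\chi(s)=\frac{\Theta'(s\xi)}{\Theta'(\xi)}\le C_0s\vartheta(s),\qquad C_0=\frac1{\Theta'(1/2)}.$$
Choose $s_0\in(0,1]$ with $C_0\vartheta(s_0)\le1$, and let $\gamma\in(0,1)$. Define
$$\sigma(\eta)=\min\{s_0,|\eta|^\gamma\},\qquad g_1(\eta)=C_0\int_0^\eta\vartheta(\sigma(t))\,dt,\qquad g_2(\eta)=\int_0^\eta\frac{dt}{\sigma(t)}.$$
We check (3.3) in three ranges.

- For $s\le0$, its left side is $(g_1'-1)s+s^2/\sigma\ge0$.
- For $0<s\le\sigma$, we have $\chi(s)\le g_1's$.
- For $s>\sigma$, both terms are nonnegative.

Also $|g_1(\eta)|\le C_0|\eta|\vartheta(\sigma(\eta))$.

For (iii), take $\vartheta(s)=s^{q-2}$, which gives $E_q$, and take $\gamma=(\kappa-2)/(q-2)$. Then $|g_1(\eta)|\le C_0|\eta|^{\kappa-1}$. Lemma 2.7(ii) applies with $b=1$ and $\beta=\kappa-1$.

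For (iv), take $\gamma=\frac12$ and put $t_n=\sum_{k\le n}a_1^{n-k}r_k$, so that $t_n\to0$. For $t>0$, let $n(t)$ be the largest $n$ with $\sqrt{t_n}\ge t$, or $0$ if there is none. Define $\vartheta(s)=\int_0^s2^{-n(t)}dt$. Then $\vartheta(\min\{1,\sqrt{t_n}\})\le2^{-n}$. By (3.4) and the bounds in Lemma 2.7, $|\eta_n|\le t_n$. Hence $|X_n-\xi_n|\le C_0r_nt_n2^{-n}$, and Lemma 2.7(i) applies.

**Step 4. Proof of (ii).** Use the standard coordinates of $\ell^p_2$, so that $\chi(s)=|s|^{p-2}s$. Suppose that $c,\omega>0$ are such that
$$H(t)=c(1+t)-|t|^{p-2}t+\omega|t|^p\quad\text{has a positive minimum on }\mathbb R.\tag{3.5}$$
Define $\beta,\gamma>0$ by $\beta+\gamma=p-1$ and $\gamma/\beta=\omega$. Take $m>p$ with $c(p-1)/m\le\min H$, and put $k=c(m/\beta)^{p-1}$. With $K=[0,\infty)^2$, define
$$A_1(\xi,\eta)=\big(k\xi^{m-p+1}\eta^\beta,\ -\xi^m\eta^{-\gamma}\big)\quad(\xi\ge0,\ \eta>0),\qquad A_1(0,0)=0.$$

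For $\xi,\eta>0$, substitute $s=m\eta t/(\beta\xi)$ into (2.19) for the Jacobian of $A_1$. The left side equals
$$m(m/\beta)^{p-1}\xi^{m-p}\eta^\beta\Big(H(t)-\frac{c(p-1)}m\Big)\ge0.$$
Also $m_{22}>0$. Thus $A_1$ is accretive on the open quadrant. The rest of its graph lies in the closure of that part, so $A_1$ is accretive.

Next we verify the range condition. For $Y\ge0$, the point $(0,Y)$ is fixed by $I+rA_1$. Let $X>0$ and $Y\ge0$. For each $\xi>0$, the equation $\eta-r\xi^m\eta^{-\gamma}=Y$ has a unique positive solution $\eta(\xi)$, which is continuous and increasing in $\xi$. The function $\xi+rk\xi^{m-p+1}\eta(\xi)^\beta$ increases continuously from $0$ to $\infty$, so it takes the value $X$. Hence $A_1\in\mathcal A(K)$.

If $(\xi,\eta)=J_r(X,Y)$ and $\xi\le1$, then
$$(\eta-Y)^{1+\gamma}\le(\eta-Y)\eta^\gamma=r\xi^m\le r\xi,\qquad 0\le X-\xi\le kr\eta^\beta.$$
So Lemma 2.7(ii) applies with $b=1/(1+\gamma)$ and
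$$\kappa=1+b\beta=\frac p{1+\gamma}.$$
This exponent exceeds $2$ exactly when $\omega<(p-2)/p$.

It remains to arrange (3.5). First take $c=1$ and $\omega=(p-2)/p$. For $t<0$,
$$H(t)=1-|t|+|t|^{p-1}+\omega|t|^p>0.$$
For $t\ge0$ we have $H(t)\ge1$, because
$$\max_{t\ge0}t^{p-2}(1-\omega t)=\frac1{p-1}\Big(\frac p{p-1}\Big)^{p-2}\le1.$$
The last inequality follows from $(p-2)\log\frac p{p-1}\le\frac{p-2}{p-1}\le\log(p-1)$. Since $H(t)/(1+|t|^p)$ is bounded away from zero, (3.5) persists when $\omega$ is decreased slightly. This gives $\kappa>2$.

For $p=4$, take $c=8$. Then
$$H(t)=\tfrac18(t^2-4t-8)^2+(\omega-\tfrac18)t^4,$$
so (3.5) holds for every $\omega>\frac18$. This allows every $\gamma\in(\frac13,1)$, and hence every $\kappa\in(2,3)$. $\square$

**Corollary 3.3.** *For $L^p$ spaces of dimension at least two,*
$$\kappa(L^p)=2\quad(1<p\le2),\qquad 2<\kappa(L^p)<p\quad(2<p<\infty),\qquad \kappa(L^4)\ge3.$$
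*For $2<q<\infty$, the plane $E_q$ has a modulus of convexity of power type $q$, and $\kappa(E_q)=q$.*

*Proof.* The lower bounds follow from Theorem 3.2 with $\alpha_n=r_n^\kappa=1/(n+2)$, since then $\alpha_n=o(r_n^{\kappa'})$ for every $\kappa'<\kappa$. The upper bounds follow from Theorem 3.1(b) and (c), once we know that $\delta_{E_q}(t)\ge ct^q$.

To see this, take unit vectors $u,v\in E_q$ with $\|u-v\|\ge t$ and $u\ne-v$. The shorter arc between them splits into at most three arcs, each in a closed quadrant. One of these has endpoints $u',v'$ with $\|u'-v'\|\ge t/3$. Uniform convexity of $\ell^q$ or $\ell^2$ gives $\|(u'+v')/2\|\le1-ct^q$. The chord $[u,v]$ meets the segment from $0$ to $(u'+v')/2$, so it contains a point of norm at most $1-ct^q$. By convexity, its midpoint has norm at most $1-ct^q/2$. $\square$

**Corollary 3.4.** *Let $E=L^p$, $1<p\le2$, $\dim E\ge2$ and $l\ge2$. Assume (1.2), and assume that $\alpha_n/\hat r_n^2$ has a limit in $[0,\infty]$. Then (1.1) converges strongly to a common zero for all data as in Theorem 3.1 if and only if this limit is $0$.*

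*Proof.* Sufficiency is Theorem 3.1(b). If the limit is positive, then $r_n\to0$ and $r_n^2=O(\alpha_n)$, so Theorem 3.2(i) applies. $\square$

*Remark 3.5.* Theorem 3.1(a) under (H1) is [13, Theorem 3.1] without its two variation conditions. Every smooth strictly convex plane satisfies (H1). So, by Theorem 3.2(iv), no null sequence $\{r_n\}$ is admissible for that whole class when $l\ge2$, and some quantitative geometric information, such as that in (b)–(d), is needed.

*Remark 3.6.* Take $\alpha_n=1/(n+2)$ and $r_n=(n+2)^{-\zeta}$ in $\ell^4$, with $\zeta>0$. No such choice is covered by [13] or by [2, Theorem 4.5]. The modulus of convexity gives convergence for $\zeta<1/4$, and Theorem 3.1(c) extends this to $\zeta<1/(4-\varepsilon_4)$. For $1/3<\zeta<1/2$, the iteration converges to a common zero for every finite linear m-accretive family, but fails to do so for a suitable nonlinear pair. We have not optimized $\varepsilon_p$, and we do not determine the exact value of $\kappa(L^p)$ for $p>2$.
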